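\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ls}{\lesssim}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Sharp Tail Conditions for Small Bandwidth Refinements of Density-Weighted Average Derivative Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For kernel estimators of the density-weighted average derivative, the small bandwidth standard error is known to remove a coverage error of order $1/(nh^{d+2})$ when the outcome has six moments. This paper determines how far that condition can be weakened, for smooth models with an undersmoothing bandwidth and a non-lattice influence function $\psi$. Suppose that the outcome has finite variance and a bounded density-weighted conditional second moment, that $\psi$ has more than two moments, that $nh^{d+2}\asymp n^\nu$ with $0<\nu<1/2$, and that the bias is negligible. At confidence levels of $92\%$ or more, the refinement then holds if and only if $\P[|\psi|>u]=o(u^{-2-2\nu})$. Two examples mark the limits of the refinement. In the first, this tail condition just fails, and no standard error brings the $t$-statistic within Kolmogorov distance $o(n^{-\nu})$ of the standard normal law. In the second, $\psi$ is bounded but the outcome has infinite variance, and the small bandwidth correction reduces the coverage error only by a constant factor. These results follow from an expansion of the studentized estimator that does not require the outcome to have a variance.
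\end{abstract}

\section{Introduction}

The kernel estimator of the density-weighted average derivative (DWAD), due to Powell, Stock and Stoker (1989), is a standard test case for inference in two-step semiparametric problems. With $n$ observations, $d$ covariates and bandwidth $h$, its first step adds to the variance a term of relative order
\[
\lambda:=1/(nh^{d+2}).
\]
The conventional variance estimator, which is motivated by asymptotic linearity (AL), counts this term twice. The small bandwidth (SB) variance estimator of Cattaneo, Crump and Jansson (2014) counts it once. Cattaneo, Farrell, Jansson and Masini (2023, henceforth CFJM) showed that this matters even when $\lambda\to0$. The Edgeworth expansion of the AL $t$-statistic has a term of order $\lambda$, and that of the SB $t$-statistic does not.

Their result assumes that the outcome $Y$ has six moments, although the variance comparison behind it involves only two. This paper locates the point at which the refinement fails. Throughout, the model is smooth, the bandwidth undersmooths, $\lambda\to0$, and the influence function $\psi$ is non-lattice with finite variance.

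We find two obstructions. The first is the tail of $\psi$. Let $\lambda\asymp n^{-\nu}$ with $0<\nu<1/2$. Assume second moment conditions on $Y$, $2+\epsilon$ moments for $\psi$, and negligible bias. Theorem \ref{thm:iff} shows that, at confidence levels of $92\%$ or more, the SB interval has coverage error of smaller order than the AL interval exactly when
\[
\P[|\psi|>u]=o(u^{-2-2\nu}).
\]
Smaller bandwidths therefore tolerate heavier tails. At the boundary of this condition, Theorem \ref{thm:anyse} gives a distribution for which no standard error achieves a normal approximation error of $o(\lambda)$.

The second obstruction cannot be seen in the influence function. An extreme outcome at a point where the covariate density is flat does not affect $\psi$. It does affect the estimator, because the estimated density is not flat there. Theorem \ref{thm:bounded} uses this to construct, for each tail index $p\in(1,2)$, a distribution with bounded $\psi$ for which the two intervals have coverage errors of the same order, over an explicit range of bandwidths. This order is larger than $\lambda$, and the limiting ratio of the errors depends only on $p$ and the confidence level.

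All three theorems follow from one expansion, Theorem \ref{thm:main}. It also yields the usual Edgeworth expansion under second moment conditions on $Y$ and a third moment for $\psi$ (Corollary \ref{coro:three}).

The results nearest to ours are those of CFJM and, for the AL statistic, Nishiyama and Robinson (2000), both under six moments. For Student's statistic, Hall (1987) and Bloznelis and Putter (2003) obtained expansions under minimal moments, and Hall and Wang (2004) identified the leading error term for heavy-tailed data. Our leading term has the form that Hall and Wang found, with first-step noise added to each observation. For studentized U-statistics with a fixed kernel, Helmers (1991) gave a one-term expansion under $4+\epsilon$ moments. Jing, Liu, Wang and Zhou (2026) recently obtained Berry--Esseen bounds under much weaker moment conditions. Fixed kernels produce neither the term of order $\lambda$ nor our second obstruction.

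As a tool, we prove an expansion for studentized U-statistics with $n$-varying kernels. It requires a condition on the operator norm of the quadratic kernel. An example shows that, without this condition, the SB correction can make coverage worse. The same example contradicts the generic expansion in Appendix A of CFJM as stated there, though not their conclusions about the DWAD.

Section \ref{sec:setup} gives the assumptions, Section \ref{sec:first} recalls the two variance estimators, Section \ref{sec:higher} states the results, and Section \ref{sec:concl} concludes. The appendices contain the U-statistic theorem and all proofs.

\section{Setup and Assumptions}\label{sec:setup}

Let $Z_i=(Y_i,X_i)$, $1\le i\le n$, be independent copies of $Z=(Y,X)$, where $X\in\R^d$ has density $f$. Put $g(X):=\E[Y|X]$ and $e:=fg$. Fix a nonzero $\mathsf v\in\R^d$, and let a dot denote differentiation in the direction $\mathsf v$. The parameter and its influence function are
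\[
\theta:=-2\E[Y\dot f(X)],\qquad \psi=\psi(Z):=2[\dot e(X)-Y\dot f(X)-\theta].
\]

\begin{assumption}\label{A:dgp}
For an integer $P\ge2$:
\begin{enumerate}[(a)]
\item $f$ and $e$ are bounded and have $P+1$ bounded derivatives, and $fg^2$ is bounded;
\item $\E|Y|<\infty$, and $f(X)\E[|Y|\,|X]$ is bounded;
\item $\sigma^2:=\E[\psi^2]<\infty$ and $\E|Y\psi|<\infty$;
\item $\psi$ is non-lattice: $|\E[\exp(\ii t\psi)]|<1$ for all $t\ne0$.
\end{enumerate}
\end{assumption}

Integration by parts gives $\theta=\E[f(X)\dot g(X)]$ and $\E[\psi]=0$. The estimator is
\[
\widehat\theta:=\binom n2^{-1}\sum_{i<j}U_{ij},\qquad U_{ij}:=-h^{-d-1}\dot K\Big(\frac{X_i-X_j}h\Big)(Y_i-Y_j).
\]

\begin{assumption}\label{A:kernel}
The kernel $K$ is even and differentiable, with bounded gradient, and
\[
\int|K(u)|(1+\|u\|^P)\,du+\int\|\nabla K(u)\|(1+\|u\|^2)\,du<\infty.
\]
Also $\int K=1$, the moments of $K$ of orders $1,\dots,P-1$ vanish, and $R_K:=\int\dot K^2>0$.
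\end{assumption}

Write $\wedge$ for the minimum. We measure the tails of $Y$ by
\[
\cV(u):=1+\E[Y^2\wedge u|Y|]+\operatorname*{ess\,sup}_x f(x)\E[Y^2\wedge u|Y|\,|X=x].
\]
Thus $\cV(\infty)<\infty$ means that $\E[Y^2]<\infty$ and that $f(X)\E[Y^2|X]$ is bounded. Define
\[
\Lambda:=\lambda\,\cV\big(\sqrt{n/\lambda}\big),\qquad \delta_n:=\E\big[\psi^2\wedge(|\psi|^3/\sqrt n)\big],\qquad \rho:=n^{-1/2}+\delta_n+\Lambda .
\]

\begin{assumption}\label{A:bw}
$nh^{2P}\to0$, and $\rho=O(\log^{-\epsilon}n)$ for some $\epsilon>0$.
\end{assumption}

The conditions of Theorem 2 of CFJM imply Assumptions \ref{A:dgp}--\ref{A:bw}, $\cV(\infty)<\infty$ and $\E|\psi|^3<\infty$, even when their sixth moment condition is deleted. Limits are taken as $n\to\infty$. We write $A\ls B$ if $A\le CB$ for all large $n$, with $C$ a constant, and $A\asymp B$ if also $B\ls A$.

\section{First-Order Distribution Theory}\label{sec:first}

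When $Y$ has finite variance, put $\Delta:=2R_K\E[f(X)(Y-g(X))^2]$. Under the conditions of Cattaneo, Crump and Jansson (2014), the linear and quadratic Hoeffding components of $\sqrt n\,\widehat\theta$ have variances asymptotic to $\sigma^2$ and $2\lambda\Delta$.

We treat the two variance estimators together. For $\tau\in\{0,1\}$, let
\[
\widehat V_\tau:=\frac1{n^2}\sum_i\widehat L_i^2-(1-\tau)\binom n2^{-2}\sum_{i<j}U_{ij}^2,\qquad
\widehat L_i:=2\Big[\frac1{n-1}\sum_{j\ne i}U_{ij}-\widehat\theta\Big].
\]
The AL estimator is $\widehat V_1$. The SB estimator is $\widehat V_0$, which subtracts the upward bias described by Efron and Stein (1981). Put
\[
T_\tau:=(\widehat\theta-\theta)/\widehat V_\tau^{1/2},\qquad F_\tau(x):=\P[T_\tau\le x],
\]
where $T_\tau$ may be defined in any way when $\widehat V_\tau\le0$. For a fixed critical value $c>0$, the two-sided interval has coverage error
\[
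\CE_\tau:=\P[|T_\tau|\le c]-(2\Phi(c)-1).
\]
Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density. In the classical theory, both errors vanish when $\lambda\to0$ and $nh^{2P}\to0$. Comparing them requires higher-order terms.

\section{Higher-Order Distribution Theory}\label{sec:higher}

\subsection{Studentized Statistics}

Let $N$ be standard normal and independent of $Z$. Define
\[
\zeta:=\frac2\sigma\sqrt{\frac{\lambda R_Kf(X)}n}\,|Y-g(X)|,\qquad \xi:=\frac{\psi}{\sigma\sqrt n}+\zeta N,
\]
and
\[
H_\tau(x):=n\E\Big[\Phi\big(x\sqrt{1+\xi^2+\tau\zeta^2}-\xi\big)-\Phi(x)\Big].
\]
The variable $\xi$ represents the contribution of one observation to the numerator of $T_\tau$. Its second part is the regression error multiplied by the noise in the estimated density derivative. Define also
\[
b_n:=\sqrt n(\E\widehat\theta-\theta)/\sigma,\qquad \kappa_2:=-12\E[Y\psi\,\dot m(X)],\qquad m:=2(f\dot e-e\dot f-\theta f).
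\]
The standardized bias satisfies $b_n=O(\sqrt nh^P)$.

\begin{thm}[Expansion]\label{thm:main}
Under Assumptions \ref{A:dgp}--\ref{A:bw}, for $\tau\in\{0,1\}$,
\[
\sup_{x\in\R}\Big|F_\tau(x)-\Phi(x-b_n)-\frac{\kappa_2(x^2+1)\phi(x)}{6\sqrt n\sigma^3}-H_\tau(x)\Big|=o(\rho+b_n^2).
\]
\end{thm}

When the tails are light enough, $H_\tau$ reduces to the familiar skewness and variance terms.

\begin{coro}\label{coro:three}
Let Assumptions \ref{A:dgp}--\ref{A:bw} hold, with $\cV(\infty)<\infty$ and $\E|\psi|^3<\infty$. Put $\kappa_1:=\E[\psi^3]$. Then, uniformly in $x$,
\[
F_\tau(x)=\Phi(x-b_n)+\phi(x)\Big[\frac{\kappa_1(2x^2+1)+\kappa_2(x^2+1)}{6\sqrt n\sigma^3}+\frac{\tau\lambda\Delta}{\sigma^2}x\Big]+o(n^{-1/2}+\lambda+b_n^2).
\]
\end{coro}

Linearizing in $b_n$ gives expansions of the form obtained by Nishiyama and Robinson (2000) and CFJM, without the sixth moment.

To describe coverage, put
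\[
M(u,t):=\Phi\big(c\sqrt{1+u^2+t}-u\big)+\Phi\big(c\sqrt{1+u^2+t}+u\big)-2\Phi(c).
\]
Evaluating Theorem \ref{thm:main} at $\pm c$ gives
\begin{equation}\label{eq:CE}
\CE_\tau=n\E[M(\xi,\tau\zeta^2)]-c\phi(c)b_n^2+o(\rho+b_n^2).
\end{equation}
If $c>\sqrt3$, which covers confidence levels of $92\%$ or more, then $M(u,0)$ lies between two positive multiples of $1\wedge u^4$ (Lemma \ref{L:M}). The contributions of observations of different sizes then cannot cancel. This gives our lower bounds on coverage error.

\subsection{Tails of the Influence Function}

\begin{thm}[Necessary and sufficient condition]\label{thm:iff}
Let Assumptions \ref{A:dgp} and \ref{A:kernel} hold, with $\cV(\infty)<\infty$, $\Delta>0$, and $\E|\psi|^{2+\epsilon}<\infty$ for some $\epsilon>0$. Suppose that $\lambda\asymp n^{-\nu}$ with $0<\nu<1/2$, that $nh^{2P}\to0$ and $b_n^2=o(\lambda)$, and that $c>\sqrt3$. Then the following are equivalent:
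\begin{enumerate}[(i)]
\item $\P[|\psi|>u]=o(u^{-2-2\nu})$ as $u\to\infty$;
\item $\sup_x|F_0(x)-\Phi(x-b_n)|=o(\lambda)$;
\item $\CE_0=o(\lambda)$;
\item $\CE_0=o(|\CE_1|)$.
\end{enumerate}
\end{thm}

The range $\nu<1/2$ is the one in which $\lambda$ dominates the parametric error $n^{-1/2}$. Both bias conditions hold if $2P(1-\nu)>(d+2)(1+\nu)$.

When (i) fails, one might hope to recover (ii) with another standard error. The next result, applied with $p=2+2\nu$, shows that this is impossible in general.

\begin{thm}[Arbitrary standard errors]\label{thm:anyse}
For each $p\in(2,3)$ there is a distribution satisfying Assumption \ref{A:dgp}, with $g=0$, $\cV(\infty)<\infty$, and $\E|Y|^{p'}<\infty$ for all $0<p'<p$, that has the following property. Let Assumption \ref{A:kernel} hold, $nh^{2P}\to0$ and $\lambda=O(n^{1-p/2})$. Then $b_n=0$, and
\[
\liminf_{n\to\infty}\ n^{p/2-1}\inf_{\widehat\vartheta}\ \sup_x\Big|\P\big[(\widehat\theta-\theta)/\widehat\vartheta\le x\big]-\Phi(x)\Big|>0,
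\]
where the infimum is over all positive random variables $\widehat\vartheta$.
\end{thm}

\subsection{Tails of the Outcome}

The preceding conditions on $\psi$ do not make the second moment of $Y$ redundant. The refinement can fail even when $\psi$ is bounded.

\begin{thm}[Bounded influence function]\label{thm:bounded}
For each $p\in(1,2)$ there is a distribution satisfying Assumption \ref{A:dgp}, with $g=0$, $\psi$ bounded, and $\E|Y|^{p'}<\infty$ for all $0<p'<p$, that has the following property. Let Assumption \ref{A:kernel} hold, $nh^{2P}\to0$, $c>\sqrt3$, and $\lambda\asymp n^{-\nu}$ with $2/p-1<\nu<3/p-1$. Then
\[
\frac{\CE_\tau}{\lambda\,(n/\lambda)^{1-p/2}}\to Cj_\tau,\qquad j_\tau:=\int_0^\infty\E[M(yN,\tau y^2)]\,y^{-1-p}\,dy,
\]
where $C>0$ does not depend on $\tau$, and $0<j_0<j_1<\infty$.
\end{thm}

Both intervals remain asymptotically valid in this example, and both overcover. Their errors exceed $\lambda$ by a power of $n$, and $\CE_0/\CE_1\to j_0/j_1\in(0,1)$. Every $\nu\in(0,1/2]$ is allowed when $p$ is close to $2$ and $P$ is large enough. Hence the two moments of $Y$ in Corollary \ref{coro:three} and Theorem \ref{thm:iff} cannot be replaced by any smaller number.

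\subsection{Discussion}

The condition $b_n^2=o(\lambda)$ in Theorem \ref{thm:iff} is also needed. In the setting of Corollary \ref{coro:three}, suppose that $\Delta>0$, that $\E\widehat\theta-\theta\sim\beta h^P$ with $\beta\ne0$, and that $(d+2)/2<P<d+2$. Let $h$ minimize $\beta^2h^{2P}+2\Delta/(n^2h^{d+2})$, as in Powell and Stoker (1996). Then $\sqrt n\lambda\to\infty$ and $b_n^2\sim(d+2)\lambda\Delta/(P\sigma^2)$, so the corollary gives
\[
\CE_0/\CE_1\to-\frac{d+2}{2P-d-2}<-1 .
\]
For $d=1$ and $P=2$, the SB interval undercovers by three times as much as the AL interval overcovers.

The refinement also depends on the structure of the DWAD estimator. Its quadratic kernel has an operator norm that is small relative to its $L^2$ norm. Remark \ref{R:example} shows that the ranking of the two intervals can be reversed for a U-statistic without this property, even with bounded data and no bias.

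\section{Conclusion}\label{sec:concl}

The SB refinement needs much less than six moments. In the setting of Theorem \ref{thm:iff}, it is equivalent to a tail condition on the influence function, with an exponent set by the bandwidth. The outcome's second moment plays a separate role, because extreme outcomes also enter through first-step noise. We have not treated bandwidths for which $\lambda$ stays away from zero, and our lower bounds on two-sided coverage error require $c>\sqrt3$.

\appendix
\numberwithin{thm}{section}
\numberwithin{lem}{section}

\section{Second-Order U-Statistics}\label{App:U}

In this appendix and the next, $Z_1,\dots,Z_n$ are i.i.d., $a$ is a symmetric kernel, and $\theta_n$ is a number. All of these may depend on $n$. Put $a_{ij}:=a(Z_i,Z_j)$, $a_{i\cdot}:=\sum_{j\ne i}a_{ij}$, and
\begin{equation}\label{eq:Sv}
S:=\sum_{i<j}a_{ij}-\theta_n,\qquad
v:=\sum_ia_{i\cdot}^2-\frac4n\Big(\sum_{i<j}a_{ij}\Big)^2-(1-\tau)\sum_{i<j}a_{ij}^2 .
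\end{equation}
Let $T:=S/\sqrt v$, defined in any way when $v\le0$. The Hoeffding decomposition is
\[
a_{ij}=\E[a_{12}]+\frac{\ell_i+\ell_j}{n-1}+q_{ij},\qquad S=b+L+Q,
\]
where $b:=\E S$, $L:=\sum_i\ell_i$, $Q:=\sum_{i<j}q_{ij}$, $\E\ell_1=0$ and $\E[q_{12}|Z_1]=0$. Define
\[
k_1:=n\E[\ell_1^3],\qquad k_2:=n^2\E[\ell_1\ell_2q_{12}],\qquad \gamma:=\E[Q^2].
\]
Let $\|q\|_{\rm op}$ be the norm of the integral operator with kernel $q$ on $L^2$ of the law of $Z_1$.

\begin{thm}\label{thm:U}
Let $\rho$ be any sequence with $n^{-1/2}\le\rho=O(\log^{-\epsilon}n)$ for some $\epsilon>0$. Let $\eta:=\rho^\kappa$ with $\kappa\in(0,1/2]$ fixed. Suppose that:
\begin{enumerate}[(a)]
\item $n\E[\ell_1^2]=1$, $b\to0$, $|\E a_{12}|\ls n^{-3/2}$, and $\sqrt n\ell_1$ has a non-lattice limit in law;
\item $|\ell_1|+|q_{12}|\ls\eta$, \ $n\E[q_{12}^2|Z_1]\ls\eta^2$, \ and \ $n\E|\ell_1|^3+n^2\E[q_{12}^2]\ls\rho$;
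\item $n^2\|q\|_{\rm op}^2\ls\eta\rho$.
\end{enumerate}
Then $\E[(v-1)^2]\ls\eta\rho$ and, uniformly in $x$,
\[
\P[T\le x]=\Phi(x-b)+\phi(x)\Big[\frac{k_1(2x^2+1)}6+\frac{k_2(x^2+1)}2+\frac{\tau\gamma x}2\Big]+o(\rho+b^2).
\]
\end{thm}

\begin{remark}\label{R:example}
Condition (c) cannot be dropped. Let $Z_i$ be uniform on $[-\sqrt3,\sqrt3]$, let $\varepsilon:=n^{-1/8}$, and take
\[
\theta_n=\E a_{12}=0,\qquad \ell_i=Z_i/\sqrt n,\qquad q_{ij}=2\varepsilon Z_iZ_j/(n-1).
\]
Conditions (a) and (b) hold with $\rho=\varepsilon^2$ and $\eta=\varepsilon$. By Hoeffding's inequality, $|L|\le\log n$ and $|\sum_i\ell_i^2-1|\le n^{-1/2}\log n$ outside an event of probability $o(1/n)$. When these bounds hold we have, with uniform errors $o(\varepsilon^2)$,
\[
S=L+\varepsilon(L^2-1),\qquad v=(1+2\varepsilon L)^2-2(1-\tau)\varepsilon^2,
\]
and hence $T=L-\varepsilon(L^2+1)+\varepsilon^2L(2L^2+3-\tau)$. This polynomial is increasing on $|L|\le\log n$. Inverting it and applying the Berry--Esseen theorem to $L$ gives, for fixed $x$,
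\[
\P[T\le x]=\Phi\big(x+\varepsilon(x^2+1)-(1-\tau)\varepsilon^2x\big)+o(\varepsilon^2).
\]
The two-sided coverage error is therefore
\[
-c\phi(c)\big[(c^2+1)^2+2(1-\tau)\big]\varepsilon^2+o(\varepsilon^2).
\]
At every level both intervals undercover, and the SB interval does so by more.
\end{remark}

\begin{remark}
In the same example, inverting the polynomial for $S$ gives, for fixed $x$,
\[
\P\big[S\le x\sqrt{\E S^2}\big]=\Phi(x)-\phi(x)\big[\varepsilon\mathrm{He}_2(x)+2\varepsilon^2\mathrm{He}_3(x)+\tfrac12\varepsilon^2\mathrm{He}_5(x)\big]+o(\varepsilon^2),
\]
where $\mathrm{He}_j$ are the Hermite polynomials. The example satisfies the hypotheses of the generic U-statistic theorem in Appendix A of CFJM. With their $p=3$, that theorem asserts an error of $O(n^{-3/8}\log^{9/2}n)$.

Under standardization by the exact variance, their approximation is $\Phi$ minus $\phi$ times a polynomial of degree at most $8$. Its $\mathrm{He}_3$ coefficient, their $\gamma_4$, is zero. That coefficient is a fixed linear combination of the polynomial's values at nine points, so the true error is at least of order $\varepsilon^2=n^{-1/4}$. The missing term involves $\E[\ell_1\ell_2q_{13}q_{23}]$, and condition (c) makes it negligible. We do not use their theorem.
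\end{remark}

\section{Proof of Theorem \ref{thm:U}}

For each $x$, we replace the event $T\le x$ by an event involving a polynomial statistic. We expand the characteristic function of that statistic at low frequencies. Lemma \ref{L:high} handles the remaining frequencies.

\bigskip\noindent\textbf{Technical Details.} \textit{Moment bounds.}
Put $Q_i:=\sum_{j\ne i}q_{ij}$. For each fixed $p\ge2$,
\begin{equation}\label{eq:mom}
\E|Q|^p+\E\Big[\Big(\sum_iQ_i^2\Big)^{p/2}\Big]+\E\Big[\Big(\sum_{i<j}q_{ij}^2\Big)^{p/2}\Big]\ls\eta^{p-2}\rho .
\end{equation}
For $Q$, this follows from Lemma \ref{L:GLZ}, condition (b) and $\rho\le\eta^2$. For the other two terms, take independent random signs $\epsilon_i$ and apply the same lemma to the kernels $(\epsilon_i+\epsilon_j)q_{ij}$ and $\epsilon_i\epsilon_jq_{ij}$. Given the data, the resulting sums have second moments $\sum_iQ_i^2$ and $\sum_{i<j}q_{ij}^2$. Jensen's inequality then gives \eqref{eq:mom}.

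With $\ell_i':=\frac{n-2}{n-1}\ell_i$, the first two terms of $v$ equal
\[
\sum_i(\ell_i'+Q_i)^2-\frac1n\Big(\sum_i\ell_i'+2Q\Big)^2 .
\]
Also $\sum_{i<j}(a_{ij}-q_{ij})^2\ls n^{-1}(1+\sum_i\ell_i^2)$. Define
\[
D_1:=\sum_i\ell_i^2-1,\qquad D_2:=2\sum_i\ell_iQ_i,\qquad D_3:=\sum_iQ_i^2-(1-\tau)\sum_{i<j}q_{ij}^2 .
\]
Rosenthal's inequality and $n\E[\ell_1^4]\ls\eta\rho$ give $\|L\|_p\ls1$ and $\E|D_1|^p\ls\eta^{p-1}\rho$. By the Cauchy--Schwarz inequality, $D:=v-1$ therefore satisfies
\[
\|D-D_1-D_2-D_3\|_p\ls\eta\rho,\qquad \|D\|_p\ls\eta .
\]
The mean-zero U-statistic $D_2$ has variance
\[
\E[D_2^2]\ls n^2\E[\ell_1^2q_{12}^2]+n^3\E\big[(\E[\ell_1q_{12}|Z_2])^2\big]\ls\eta^2\rho+n^2\|q\|_{\rm op}^2\ls\eta\rho .
\]
Together with \eqref{eq:mom} for $p=4$, this proves $\E[D^2]\ls\eta\rho$.

\medskip\noindent\textit{Polynomial approximation.}
By monotonicity, it suffices to treat $|x|\le x_n:=\log(1/\rho)$. Fix an integer $k\ge4/\kappa$. Let $\mathsf p(D)$ be the Taylor polynomial of $\sqrt{1+D}-1$ of degree $k$, and put $R:=Q-x\mathsf p(D)$.

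Markov's inequality gives $\P[|D|>\sqrt\eta]\ls\rho^2$. When $|D|\le\sqrt\eta$ and $n$ is large, $|x|\,|\sqrt v-1-\mathsf p(D)|\le\rho^2$. Up to $O(\rho^2)$, the probability $\P[T\le x]$ thus lies between the two numbers
\begin{equation}\label{eq:sandwich}
\P[L+R\le x-b\pm\rho^2].
\end{equation}

\medskip\noindent\textit{Low frequencies.}
Let $|t|\le\eta^{-1/100}$. The moment bounds give
\[
\E|R-Q+xD/2|+\E|R^2-Q^2|+\E|R|^3\ls x_n^3\sqrt\eta\rho .
\]
Hence, with error $O(|t|(1+t^2)x_n^3\sqrt\eta\rho)$,
\begin{equation}\label{eq:cf}
\E[e^{\ii t(L+R)}]=\E\Big[e^{\ii tL}\Big(1+\ii tQ-\frac{\ii tx}2(D_1+D_2+D_3)-\frac{t^2}2Q^2\Big)\Big].
\end{equation}
Put $\chi:=\E[e^{\ii t\ell_1}]$. Expanding $\log\chi$ gives
\[
\chi^n=e^{-t^2/2}\big[1+(\ii t)^3k_1/6\big]+O\big((t^4+t^6)\eta\rho\big),
\]
and $\chi^{n-j}=e^{-t^2/2}+O((1+|t|)^3\rho)$ for $j\le4$. The variables $\omega_i:=e^{\ii t\ell_i}-1$ satisfy
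\[
\|\omega_1\|_2\le|t|/\sqrt n,\qquad \|\omega_1-\ii t\ell_1\|_2+\|\ell_1\omega_1\|_2\ls(1+t^2)\sqrt{\eta\rho/n}.
\]
Note also that $|k_2|\le n\|q\|_{\rm op}\ls\sqrt{\eta\rho}$. Write $\approx$ for equality up to $O((1+|t|)^7\sqrt\eta\rho)$. Degeneracy of $q$ and conditions (b) and (c) give
\begin{align*}
\E[Qe^{\ii tL}]&=\tbinom n2\chi^{n-2}\E[q_{12}\omega_1\omega_2]\approx\tfrac12(\ii t)^2k_2e^{-t^2/2},\\
\E[D_1e^{\ii tL}]&=n\chi^{n-1}\E[(\ell_1^2-1/n)\omega_1]\approx\ii tk_1e^{-t^2/2},\\
\E[D_2e^{\ii tL}]&=2n(n-1)\chi^{n-2}\E[\ell_1(1+\omega_1)q_{12}\omega_2]\approx2\ii tk_2e^{-t^2/2},\\
\sum_{i<j}\E[q_{ij}^2e^{\ii tL}]&=\tbinom n2\chi^{n-2}\E[q_{12}^2e^{\ii t(\ell_1+\ell_2)}]\approx\gamma e^{-t^2/2}.
\end{align*}
The cross products in $Q^2$ and $D_3$ involve two pairs that share one index or none. Their total contribution is at most a constant times
\[
n^3\E\big|\E[q_{12}\omega_2|Z_1]\big|^2+n^4\big|\E[q_{12}\omega_1\omega_2]\big|^2\le(t^2+t^4)n^2\|q\|_{\rm op}^2\approx0 .
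\]
Thus $\E[Q^2e^{\ii tL}]\approx\gamma e^{-t^2/2}$ and $\E[D_3e^{\ii tL}]\approx(1+\tau)\gamma e^{-t^2/2}$.

Substituting in \eqref{eq:cf}, the characteristic function of $L+R$ differs by $O(|t|(1+|t|)^8x_n^3\sqrt\eta\rho)$ from the Fourier--Stieltjes transform $\widehat G_x(t)$ of
\[
G_x(y):=\Phi(y)-\phi(y)\Big[-\frac{(1+\tau)\gamma x}2+\frac{\gamma-x(k_1+2k_2)}2\,y+\Big(\frac{k_1}6+\frac{k_2}2\Big)(y^2-1)\Big].
\]

\medskip\noindent\textit{Inversion.}
For large $n$, $\sup|G_x'|\le1$. For any fixed $C_0>0$, Esseen's smoothing inequality (Petrov, 1995, Theorem 5.1) bounds $\sup_y|\P[L+R\le y]-G_x(y)|$ by an absolute constant times
\[
\int_{|t|\le C_0\sqrt n}\frac{|\E[e^{\ii t(L+R)}]-\widehat G_x(t)|}{|t|}\,dt+\frac1{C_0\sqrt n}.
\]
The low frequencies contribute $O(\eta^{1/2-9/100}x_n^3\rho)=o(\rho)$. On the remaining range, $\widehat G_x$ contributes $o(\rho)$.

The statistic $R$ is a sum of functions of at most $4k$ observations, and $\|R\|_p\ls x_n\eta\ls\sqrt\eta$. By Lemma \ref{L:high}, the characteristic function contributes $O(\eta^{J/4}\log n)$ on the remaining range, for every $J$. This is $o(\rho)$ for large $J$.

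Since $C_0$ is arbitrary, the distance is $o(\rho)$, uniformly in $|x|\le x_n$. Now apply \eqref{eq:sandwich}. Replacing $y=x-b\pm\rho^2$ by $x$ in the correction term of $G_x$ costs $O((|b|+\rho^2)\sqrt{\eta\rho})=o(\rho+b^2)$, and yields the stated formula. \qed

\section{Proof of Theorem \ref{thm:main}}

We split the sample space by the number of extreme observations. If there is none, Theorem \ref{thm:U} applies. If there is one, a central limit theorem is accurate enough, because that event is already rare. Two or more can be ignored.

\bigskip\noindent\textbf{Technical Details.} \textit{Notation and basic bounds.}
Rescale $Y$ so that $\sigma=1$, which changes $\rho$ by a bounded factor. Put
\[
\eta:=\rho^{1/(100P)},\qquad s:=\sqrt{\lambda/n},\qquad \psi_n:=\psi/\sqrt n .
\]
For large $n$ we have $h^P\le n^{-1/2}\le\rho$, and so
\[
1/n\le h\le\eta^{100},\qquad \lambda\le\Lambda\le\rho\le\eta^{200}.
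\]
The statistic $T_\tau$ is given by \eqref{eq:Sv} with $\theta_n=\sqrt n\theta$ and
\[
a(z,z')=A(x-x')(y-y'),\qquad A(x):=-\frac{2h^{-d-1}}{\sqrt n(n-1)}\dot K(x/h).
\]
We write $A_{12}:=A(X_1-X_2)$. Assumption \ref{A:kernel} gives
\begin{equation}\label{eq:A}
\sup|A|\ls sh,\qquad n\int|A|\ls\sqrt{\lambda h^d},\qquad n\int A^2=4s^2R_K(1+O(1/n)).
\end{equation}
Integration by parts and Taylor's theorem give $\E[U_{12}|Z_1=z]=\psi(z)/2+\theta+O(h^P(1+|y|))$. Hence $b_n\to0$ and, since $1/n\le hs$,
\begin{equation}\label{eq:proj}
(n-1)\E[a(z,Z)]=\psi_n(z)+2\theta/\sqrt n+O(1/n+hs|y|).
\end{equation}

Let $w(z):=\max(|\psi_n(z)|,s|y|)$, and call $z$ extreme if it lies in $\cE:=\{w>\eta\}$. The definition of $\rho$ gives $n\E[w\wedge w^3]\le\rho$. Therefore
\begin{equation}\label{eq:tail}
\pi:=n\P[Z\in\cE]\le\eta^{-3}\rho,\qquad n\E[w\1_\cE]\le\eta^{-2}\rho,\qquad n\P[w>1/\eta]\le\eta\rho .
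\end{equation}
Let $\E^\circ$ denote expectation when each observation is conditioned to lie outside $\cE$. Outside $\cE$ we have $|Y|\le1/s$, so both $\E[Y^2\1_{\cE^c}]$ and $f(X)\E[Y^2\1_{\cE^c}|X]$ are at most $\Lambda/\lambda$. By \eqref{eq:A}, for all $z$ and $z'$,
\begin{equation}\label{eq:a}
|a(z,z')|\ls h\,(w(z)+w(z')),\qquad n\E^\circ[a(z,Z)^2]\ls s^2y^2+\Lambda/n .
\end{equation}
Since $f$ is Lipschitz and $\pi\sup A^2\ls s^2h^2$, we also have, uniformly in $x$,
\begin{equation}\label{eq:A2}
(n-1)\E^\circ[A(x-X)^2]=4s^2R_K[f(x)+O(h)].
\end{equation}

\medskip\noindent\textit{No extreme observation: the conditions of Theorem \ref{thm:U}.}
Let $b,\ell,q,k_1,k_2,\gamma$ refer to the kernel $a$ under the conditioned law. Define
\[
r(z):=(n-1)\E^\circ[a(z,Z)]-\psi_n(z)-2\theta/\sqrt n .
\]
By \eqref{eq:proj},
\[
(1-\pi/n)r(z)=O(1/n+hs|y|)+\frac\pi n\Big(\psi_n(z)+\frac{2\theta}{\sqrt n}\Big)-(n-1)\E[a(z,Z)\1_\cE(Z)].
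\]
We bound the last term pointwise by the first part of \eqref{eq:a}. We bound it in $L^2$ by Minkowski's inequality and the second part. With \eqref{eq:tail}, this gives
\begin{equation}\label{eq:r}
|r(z)|\ls h(1+w(z)),\qquad n\E^\circ[r^2]\ls1/n+h^2\Lambda+\eta^{-4}\rho^2\ls\eta^2\rho .
\end{equation}
Now $\ell=\psi_n+r-\E^\circ[\psi_n+r]$ and $|\E^\circ\psi_n|\ls\eta^{-2}\rho/n$. Hence
\begin{equation}\label{eq:ell}
\sup_{\cE^c}|\ell-\psi_n|\ls h,\qquad n\E^\circ[(\ell-\psi_n)^2]\ls\eta^2\rho .
\end{equation}
It follows that $|\ell|\ls\eta$, that $n\E^\circ|\ell|^3\ls\rho$, and that $\sqrt n\ell$ converges in law to $\psi$. Since $\E[\psi^2\1_\cE]\le\delta_n/\eta+\eta^2\pi\le2\rho/\eta$, we also get
\[
\varsigma:=(n\E^\circ[\ell^2])^{1/2}=1+O(\eta\sqrt\rho).
\]

The bounds on $q$ in condition (b) follow from \eqref{eq:a}. For condition (c), take $u_1,u_2$ of unit $L^2$ norm under the conditioned law. Then
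\[
\big|\E^\circ[A_{12}Y_1u_1(Z_1)u_2(Z_2)]\big|^2\le\E^\circ[|A_{12}|u_1(Z_1)^2]\,\E^\circ[|A_{12}|Y_1^2u_2(Z_2)^2]\ls\Big(\int|A|\Big)^2\frac\Lambda\lambda .
\]
The operator $q$ is the compression of $a$ to mean-zero functions. Thus $n^2\|q\|^2_{\rm op}\le n^2\|a\|_{\rm op}^2\ls h^d\Lambda$, which gives (c). The conditions on $b$ and $\E^\circ a_{12}$ follow from the next step.

\medskip\noindent\textit{No extreme observation: the coefficients.}
Put $\mu:=n\E[\psi_n\1_\cE]$, so that $|\mu|\le\eta^{-2}\rho$. We claim that, with errors $o(\rho)$,
\begin{equation}\label{eq:coef}
b=b_n-\mu,\qquad k_1=n\E[\psi_n^3\1_{\cE^c}],\qquad k_2=\frac{\kappa_2}{3\sqrt n},\qquad \gamma=n\E[\zeta^2\1_{\cE^c}].
\end{equation}

For $b$, let $\tilde a_{12}:=a_{12}-\E a_{12}$. Then
\[
(1-\pi/n)^2(b-b_n)=-n(n-1)\E[\tilde a_{12}\1_\cE(Z_1)]+\tbinom n2\E[\tilde a_{12}\1_\cE(Z_1)\1_\cE(Z_2)].
\]
The first term is $-\mu+O(\eta\rho)$ by \eqref{eq:proj} and \eqref{eq:tail}. The second is $O(\eta\rho)$ by \eqref{eq:a} and \eqref{eq:tail}.

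The formula for $k_1$ follows from \eqref{eq:ell} and H\"older's inequality.

For $k_2=n^2\E^\circ[\ell_1\ell_2a_{12}]$, the operator bound and \eqref{eq:ell} give
\[
k_2=2n\E^\circ[\psi(Z_1)Y_1A_{12}\psi(Z_2)]+O(\eta\rho).
\]
Removing the restriction $Z_2\notin\cE$ costs $O(nsh\,\E|Y\psi|\,\E[|\psi|\1_\cE])=o(\rho)$. Since $m=f\,\E[\psi|X=\cdot\,]$, integration by parts gives
\[
\E[A(x-X)\psi]=-\frac{2[\dot m(x)+O(h)]}{\sqrt n(n-1)}.
\]
The formula for $k_2$ follows because $\E[|Y\psi|\1_\cE]\to0$.

Finally, $\gamma=n(n-1)\E^\circ[A_{12}^2(Y_1^2-Y_1Y_2)]+O(1/n)$. By \eqref{eq:A2}, the part with $Y_1^2$ is $4\lambda R_K\E[f(X)Y^2\1_{\cE^c}]+O(h\Lambda)$. In the part with $Y_1Y_2$, removing the conditioning costs $O(\lambda\E[(1+|Y|)\1_\cE])=o(\lambda)$, by Assumption \ref{A:dgp}(b). That part is therefore $-4\lambda R_K\int e^2+o(\lambda)$. Since $\E[e(X)Y]=\E[f(X)g(X)^2]=\int e^2$, this proves \eqref{eq:coef}.

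Apply Theorem \ref{thm:U} to $a/\varsigma$ and $\theta_n/\varsigma$. The rescaling changes the coefficients by $o(\rho+b_n^2)$. The distribution function of $T_\tau$ given no extreme observation is thus
\begin{equation}\label{eq:F0}
F^\circ(x)=\Phi(x-b_n)+\phi(x)\Big[\mu+\frac{k_1(2x^2+1)}6+\frac{k_2(x^2+1)}2+\frac{\tau\gamma x}2\Big]+o(\rho+b_n^2).
\end{equation}

\medskip\noindent\textit{One extreme observation.}
Fix $Z_1=z=(y,x_0)$ with $\eta<w(z)\le1/\eta$, and draw $Z_2,\dots,Z_n$ from the conditioned law. In this step $\zeta$ and $\xi$ are evaluated at $z$, and all bounds are uniform in $z$. With $\Gamma_x$ as in Lemma \ref{L:M}, put $\Psi(x,z):=\E[\Gamma_x(\xi,\tau\zeta^2)]$, where the expectation is over $N$. We show that
\begin{equation}\label{eq:one}
\sup_x|\P[T_\tau\le x]-\Psi(x,z)|\ls\eta^4+|b_n| .
\end{equation}

Let $a_j:=a(z,Z_j)$, $\Xi:=\sum_{j\ge2}a_j$ and $L':=\sum_{j\ge2}\ell_j$. We have
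\[
|a_j|\le2|A(x_0-X_j)|/(\eta s)\ls h/\eta,\qquad n\E^\circ[a_j^2]\ls\eta^{-2}.
\]
By \eqref{eq:r}, $\E^\circ\Xi=\psi_n(z)+O(h/\eta)$. By \eqref{eq:A2}, the bound $n\E^\circ[A(x_0-X)^2Y^2]\ls\Lambda/n$, and boundedness of $fg^2$,
\[
(n-1)\E^\circ[a_j^2]=4s^2R_Kf(x_0)y^2+O(\eta^{49})=\zeta^2+O(\eta^{49}).
\]
The variance of $\sum_ja_j^2$ is $O(h^2\eta^{-4})$.

Next, let $u$ be any function with $|u(Z)|\ls(1+|Y|)/\sqrt n+|r(Z)|$. Assumption \ref{A:dgp}(b), \eqref{eq:A} and \eqref{eq:r} give
\begin{equation}\label{eq:local}
n\E^\circ|a_2u(Z_2)|\ls\eta^{-1}(h^{d/2}+\sqrt\rho)\ls\eta^{49}.
\end{equation}
This applies to $u=\ell$. By \eqref{eq:a} and the definition of $r$, it also applies to $u(Z_2)=\E^\circ[|a'_{2\cdot}|\,|Z_2]$, where $a'_{j\cdot}:=a_{j\cdot}-a_j$.

Let $W:=\sum_{2\le j<k}a_{jk}$, and let $v'$ be the variance statistic \eqref{eq:Sv} for the $n-1$ observations $Z_2,\dots,Z_n$. Then
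\[
v=v'+\Xi^2+\tau\sum_ja_j^2+2\sum_ja_ja'_{j\cdot}+\Big[\frac{4W^2}{n-1}-\frac{4(W+\Xi)^2}n\Big].
\]
Theorem \ref{thm:U}, applied to these $n-1$ observations after rescaling, gives $\E^\circ|v'-1|\ls\sqrt\rho$. The bracket has $L^1$ norm $O(n^{-1/2}/\eta)$, because $\|W\|_2\ls\sqrt n$ and $\|\Xi\|_2\ls1/\eta$. Using \eqref{eq:local} and the Hoeffding decomposition of $W$, we obtain
\[
\E^\circ|v-1-\Xi^2-\tau\zeta^2|+\E^\circ|S-b_n-L'-\Xi|\ls\eta^{49}.
\]
Let $|x|\le1/\eta$. By Markov's inequality, outside an event of probability $O(\eta^{40})$ we have $v>0$, and $S-x\sqrt v$ is within $\eta^8$ of
\begin{equation}\label{eq:approx}
b_n+L'+\Xi-x\sqrt{1+\Xi^2+\tau\zeta^2}.
\end{equation}

Let $N_0$ be standard normal and independent of $N$. The vector $(L',\Xi)$ is a sum of independent terms whose third absolute moments total $O(\rho+h\eta^{-3})$. By the bounds above, its mean and covariance are within $O(\eta^{49})$ of those of $(N_0,\xi)$. Consider a test function whose derivatives of orders one to three are bounded by $B$. By Lindeberg's replacement argument, its expectations at these two vectors differ by $O(B\eta^{49})$.

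Smooth the indicator that \eqref{eq:approx} is nonpositive over a width $\eta^4$, from above and from below. This gives test functions with $B\ls\eta^{-15}$. Since $N_0$ has a bounded density, \eqref{eq:one} follows for $|x|\le1/\eta$. It extends to all $x$ by monotonicity, because $|N_0+\xi|/\sqrt{1+\xi^2}\le\sqrt{1+N_0^2}$.

\medskip\noindent\textit{Combining the cases.}
No observation is extreme with probability $1-\pi+O(\pi^2)$, and two or more are extreme with probability $O(\pi^2)$. Moreover $\pi\le\eta\sqrt\rho$, $\pi\eta^4\le\eta\rho$, and $F^\circ-\Phi=O(\sqrt\rho+|b_n|)$. Thus \eqref{eq:tail} and \eqref{eq:one} give
\begin{equation}\label{eq:mix}
F_\tau(x)=F^\circ(x)+n\E\big[(\Psi(x,Z)-\Phi(x))\1_\cE\big]+o(\rho+b_n^2).
\end{equation}
Outside $\cE$ we have $|\psi_n|+\zeta\ls\eta$, and $n\E[(|\psi_n|^3+\zeta^2)\1_{\cE^c}]\ls\rho$. Lemma \ref{L:M}(a), $\E\psi=0$ and \eqref{eq:coef} therefore give
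\[
n\E\big[(\Psi(x,Z)-\Phi(x))\1_{\cE^c}\big]=\phi(x)\Big[\mu+\frac{k_1(2x^2+1)}6+\frac{\tau\gamma x}2\Big]+o(\rho).
\]
Combining this with \eqref{eq:F0} and \eqref{eq:mix} proves the theorem. \qed

\section{Proofs of Corollary \ref{coro:three} and Theorems \ref{thm:iff}--\ref{thm:bounded}}

We again rescale so that $\sigma=1$. Suppose first that $\cV(\infty)<\infty$, so that $\Lambda\asymp\lambda$. Lemma \ref{L:M}(a) and Taylor's theorem give
\[
\E[\Gamma_x(\xi,\tau\zeta^2)|Z]=\Gamma_x(\psi_n,0)+\tfrac12\tau\zeta^2x\phi(x)+O\big(\zeta^2[1\wedge(|\psi_n|+\zeta)]\big).
\]
The variable $n\zeta^2/\lambda$ does not depend on $n$ and has mean $2\Delta$. By dominated convergence, uniformly in $x$,
\begin{equation}\label{eq:J}
H_\tau(x)=J_n(x)+\tau\lambda\Delta x\phi(x)+o(\lambda),\qquad J_n(x):=n\E[\Gamma_x(\psi_n,0)-\Phi(x)+\psi_n\phi(x)].
\end{equation}
The integrand of $J_n$ is $O(|\psi_n|\wedge|\psi_n|^3)$, so $\sup|J_n|\ls\delta_n$.

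\begin{proof}[Proof of Corollary \ref{coro:three}]
The integrand of $J_n$ equals $\psi_n^3(2x^2+1)\phi(x)/6+O(|\psi_n|^3\wedge\psi_n^4)$. Apply dominated convergence, \eqref{eq:J} and Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
We may take $\epsilon<2\nu$. Assumption \ref{A:bw} holds because $\delta_n\ls n^{-\epsilon/2}$. Put
\[
G(u):=u^2\P[|\psi|>u],\qquad \delta(u):=\E[\psi^2\wedge(|\psi|^3/u)],
\]
so that $\delta_n=\delta(\sqrt n)$. Integration by parts gives
\begin{equation}\label{eq:G}
\delta(u)\le3\int_0^\infty G(t)\Big(1\wedge\frac tu\Big)\frac{dt}t .
\end{equation}
Suppose (i) holds. Since $0<2\nu<1$, \eqref{eq:G} gives $\delta_n=o(\lambda)$. Theorem \ref{thm:main} and \eqref{eq:J} then give (ii), (iii) and $\CE_1\sim2c\phi(c)\lambda\Delta$, and hence (iv). Also, (ii) implies (iii) because $b_n^2=o(\lambda)$.

Now suppose (iii) or (iv) holds. Since $|\CE_1|\ls\delta_n+\lambda$, in either case $\CE_0=o(\delta_n+\lambda)$. On the other hand, \eqref{eq:CE} and \eqref{eq:J} give
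\[
\CE_0=n\E[M(\psi_n,0)]+o(\delta_n+\lambda).
\]
By Lemma \ref{L:M}(b), $n\E[M(\psi_n,0)]\ge M(1,0)G(\sqrt n)$. Interpolating between the points $\sqrt n$ by monotonicity, we find
\begin{equation}\label{eq:self}
G(u)=o\big(\delta(u)+u^{-2\nu}\big)\qquad(u\to\infty).
\end{equation}

It remains to remove $\delta(u)$ from the right side. For $j\ge1$, put
\[
w_j(u):=u^{-2\nu}+j^{-1}u^{-\epsilon},\qquad B_j:=\sup_{u\ge1}G(u)/w_j(u).
\]
The moment assumption makes $B_j$ finite. Both exponents $2\nu$ and $\epsilon$ lie in $(0,1)$, so \eqref{eq:G} gives $\delta(u)\le C(1+B_j)w_j(u)$ for $u\ge1$, with $C$ independent of $j$. By \eqref{eq:self}, there is $u_0\ge1$, also independent of $j$, such that $G(u)\le\frac12(1+B_j)w_j(u)$ for $u\ge u_0$. On $[1,u_0]$ we have $G/w_j\le u_0^3$. Therefore $B_j\le u_0^3$ for all $j$.

Letting $j\to\infty$ gives $G(u)=O(u^{-2\nu})$. Then $\delta(u)=O(u^{-2\nu})$ by \eqref{eq:G}, and \eqref{eq:self} gives (i).
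\end{proof}

In both examples below $g=0$, so $\theta=b_n=\kappa_2=0$. The law of $\psi$ has a nonzero absolutely continuous part, so it is non-lattice and even satisfies Cram\'er's condition. The remaining parts of Assumption \ref{A:dgp} are immediate from the constructions.

\begin{proof}[Proof of Theorem \ref{thm:anyse}]
Let $X$ be standard normal on $\R^d$. Let $\omega\ge0$ be a nonzero smooth function with compact support in $\{\mathsf v'x>0\}$. Put $Y:=\omega(X)\varepsilon$, where $\varepsilon$ is an independent centered Pareto variable of index $p$.

Then $\psi=2\omega(X)(\mathsf v'X)f(X)\varepsilon$ is bounded below, and $\P[\psi>u]\asymp u^{-p}$ as $u\to\infty$. By \eqref{eq:G}, $\rho\ls n^{1-p/2}$.

The function $k(u):=\Phi(-u)-1/2+u\phi(0)$ is odd, strictly increasing, and $O(|u|^3)$. Hence
\[
J_n(0)=n\E[k(\psi_n)]\ge k(1)\,n\P[\psi>\sqrt n]-O(n^{-1/2})\gtrsim n^{1-p/2}.
\]
Define $T_1:=\widehat\theta-\theta$ when $\widehat V_1\le0$, so that $F_1(0)=\P[\widehat\theta\le\theta]$. Theorem \ref{thm:main} and \eqref{eq:J} give $\P[\widehat\theta\le\theta]-1/2\gtrsim n^{1-p/2}$. Division by a positive $\widehat\vartheta$ does not change this event, so taking $x=0$ proves the claim.
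\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Let $f$ be a smooth compactly supported density that equals a positive constant on a ball. Let $\omega\ge0$ be a nonzero smooth function supported in that ball. Put
\[
Y:=\varepsilon_0+\omega(X)\varepsilon_1,
\]
where $X,\varepsilon_0,\varepsilon_1$ are independent, $\varepsilon_0$ is uniform on $[-1,1]$, and $\varepsilon_1$ is symmetric with $\P[|\varepsilon_1|>u]=u^{-p}$ for $u\ge1$.

Then $\psi=-2\varepsilon_0\dot f(X)$ is bounded, and $\cV(u)\asymp u^{2-p}$ as $u\to\infty$. With $s=\sqrt{\lambda/n}$,
\[
\Lambda\asymp ns^p=\lambda(n/\lambda)^{1-p/2}\asymp n^{1-p(1+\nu)/2}.
\]
The last exponent lies in $(-1/2,0)$. So Assumption \ref{A:bw} holds, and \eqref{eq:CE} gives $\CE_\tau=n\E[M(\xi,\tau\zeta^2)]+o(ns^p)$.

On the event $\omega(X)=0$ the outcome is bounded. Since $|M(u,t)|\ls u^4+t$, this event contributes $O(1/n+\lambda)=o(ns^p)$.

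On its complement $\psi=0$. Write $\zeta\1\{\omega(X)>0\}=s\widetilde Y$. The variable $\widetilde Y$ does not depend on $n$, and $\P[\widetilde Y>u]\sim C'u^{-p}$ for some $C'>0$. The function $k(y):=\E[M(yN,\tau y^2)]$ vanishes at zero and satisfies $|k'(y)|\ls1\wedge y$. By dominated convergence,
\[
s^{-p}\E[k(s\widetilde Y)]=\int_0^\infty k'(y)\,s^{-p}\P[\widetilde Y>y/s]\,dy\to C'\int_0^\infty k'(y)y^{-p}\,dy=C'pj_\tau .
\]
The integrals $j_\tau$ are finite because $|k(y)|\ls1\wedge y^2$. Lemma \ref{L:M}(b) gives $j_0>0$, and $j_1>j_0$ because $M$ is strictly increasing in $t$.
\end{proof}

\section{Auxiliary Lemmas}

The first lemma is Proposition 2.4 of Gin\'e, Lata{\l}a and Zinn (2000), combined with the decoupling inequality of de la Pe\~na and Montgomery-Smith (1995). CFJM use it as well.

\begin{lem}\label{L:GLZ}
Let $q_{ij}=q(Z_i,Z_j)$, where the $Z_i$ are i.i.d., $q$ is symmetric, and $\E[q_{12}|Z_1]=0$. For $p\ge2$,
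\[
\E\Big|\sum_{i<j}q_{ij}\Big|^p\le C_p\Big\{(n^2\E[q_{12}^2])^{p/2}+n\E\big[(n\E[q_{12}^2|Z_1])^{p/2}\big]+n^2\E|q_{12}|^p\Big\}.
\]
\end{lem}

The next proof combines known devices. Isolating a block of observations goes back at least to Bickel, G\"otze and van Zwet (1986). Random selection between two copies of the sample is used by Bentkus, G\"otze and van Zwet (1997). Berkowitz (2018) uses hypercontractivity to bound characteristic functions of polynomials.

\begin{lem}\label{L:high}
Let $L=\sum_i\ell(Z_i)$, where the $Z_i$ are i.i.d.\ and $\sqrt n\ell(Z_1)$ has a non-lattice limit in law. Let $1/n\le\eta\to0$. Let $R$ be a sum of functions of at most $k$ observations each, with $k$ fixed and $\|R\|_p\le C_p\sqrt\eta$ for every $p$. Then, for fixed $C_0>0$ and any fixed integer $J\ge2$,
\[
\sup_{\eta^{-1/100}\le|t|\le C_0\sqrt n}\big|\E[e^{\ii t(L+R)}]\big|\ls\eta^{J/4}.
\]
The constant depends on $R$ only through $k$ and the $C_p$.
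\end{lem}

\begin{proof}
Generate $Z_i$ by choosing between two independent copies $Z_i^+$ and $Z_i^-$ with a random sign $\epsilon_i$. Condition on the collection $\mathcal Z$ of all copies. Then $L$ is a constant plus $\sum_ic_i\epsilon_i$, where $c_i:=[\ell(Z_i^+)-\ell(Z_i^-)]/2$. Also $R$ is a multilinear polynomial of degree at most $k$ in the signs.

Put $p_i:=\sin^2(tc_i)$. There is $c_0>0$ such that $\P[p_1\ge c_0t^2/n]\ge2c_0$ for all large $n$ and all $0<|t|\le C_0\sqrt n$. If not, then along a subsequence $u_n:=t/\sqrt n$ converges to some $u$, and $\sin(u_n\sqrt nc_1)/u_n\to0$ in probability. The limit law of $\sqrt n\ell(Z_1)$ would then be degenerate if $u=0$, and would have a characteristic function of modulus one at $u$ otherwise. Both are excluded.

By Hoeffding's inequality, the set $I:=\{i:p_i\ge c_0t^2/n\}$ has at least $c_0n$ elements, except with probability at most $\exp(-2c_0^2n)$. Suppose that it does.

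Let $m_0:=\lceil n\eta^{-1/100}/t^2\rceil=o(n)$. The influence of $i$ is the sum of the squared coefficients of those monomials of $R$ that contain $\epsilon_i$. The influences sum to at most $k\E[R^2|\mathcal Z]$. Let $B$ consist of $m_0$ elements of $I$ with the smallest influences, and let $R_B$ be the sum of the monomials of $R$ that meet $B$. Then
\[
\beta^2:=\E[t^2R_B^2|\mathcal Z]\le\frac{kt^2m_0}{c_0n}\E[R^2|\mathcal Z]\ls\eta^{-1/100}\E[R^2|\mathcal Z].
\]

For a polynomial of degree $k$ in independent signs and $p\ge2$, the $L^p$ norm is at most $(p-1)^{k/2}$ times the $L^2$ norm (O'Donnell, 2014, Theorem 9.21). Hence, given $\mathcal Z$, the polynomial $\Pi:=\sum_{j<J}(\ii tR_B)^j/j!$ has $L^2$ norm $O(1+\beta^J)$ and approximates $e^{\ii tR_B}$ within $O(\beta^J)$ in $L^1$.

Now fix the signs outside $B$, which fixes $R-R_B$. Up to a constant of modulus one, $e^{\ii tL}$ equals $\prod_{i\in B}[\cos(tc_i)+\ii\epsilon_i\sin(tc_i)]$. The squared moduli of its coefficients form the law of a random subset of $B$ that contains each $i$ independently with probability $p_i$. By Chernoff's bound, its projection on polynomials of degree at most $kJ$ has squared norm at most
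\[
e^{kJ}\prod_{i\in B}\big[1-(1-e^{-1})p_i\big]\ls\exp(-c_0\eta^{-1/100}/2).
\]
Since $\Pi$ has degree at most $kJ$, the Cauchy--Schwarz inequality gives
\[
\big|\E[e^{\ii t(L+R)}|\mathcal Z]\big|\ls\beta^J+(1+\beta^J)\exp(-c_0\eta^{-1/100}/4).
\]
Taking expectations and using $\|R\|_J\ls\sqrt\eta$ completes the proof.
\end{proof}

The threshold $\sqrt3$ in the last lemma also appears in the work of Bakirov and Sz\'ekely (2006) on conservativeness of the $t$-test.

\begin{lem}\label{L:M}
Let $\Gamma_x(u,t):=\Phi(x\sqrt{1+u^2+t}-u)$ for $u\in\R$ and $t\ge0$.
\begin{enumerate}[(a)]
\item Every partial derivative of $\Gamma_x$ in $(u,t)$ is bounded uniformly in $(x,u,t)$. Uniformly in these variables,
\[
\Gamma_x(u,t)=\Phi(x)+\phi(x)\Big[-u+\frac{xt}2+\frac{(2x^2+1)u^3}6\Big]+O(u^4+|u|t+t^2).
\]
\item If $c>\sqrt3$, then $M(u,0)$ is strictly increasing in $|u|$ and lies between two positive multiples of $1\wedge u^4$.
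\end{enumerate}
\end{lem}

\begin{proof}
(a) All derivatives of $\sqrt{1+u^2+t}$ are bounded, and the argument of $\Phi$ has modulus at least $|x|-1$. The Gaussian factor therefore absorbs all powers of $x$. The expansion is Taylor's formula at the origin.

(b) For $u>0$, put $r:=\sqrt{1+u^2}$ and $z:=cru$. Differentiation gives
\[
\partial_uM(u,0)=2\phi\big(\sqrt{c^2r^2+u^2}\big)\Big[\frac z{r^2}\cosh z-\sinh z\Big].
\]
This is positive if and only if $B(z):=z\coth z>r^2$. The series $B(z)=1+\sum_{j\ge1}2z^2/(z^2+j^2\pi^2)$ gives $B'(z)<2z/3$. Hence
\[
B^2-B=z^2-zB'>z^2/3>z^2/c^2=r^4-r^2 .
\]
Since $B$ and $r^2$ both exceed one, $B>r^2$. Finally, $M$ is bounded and even in $u$, and the formula for the derivative gives $M(u,0)\sim c(c^2-3)\phi(c)u^4/6$ as $u\to0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bakirov, N. K., and Sz\'ekely, G. J. (2006), ``Student's $t$-Test for Gaussian Scale Mixtures,'' \textit{Journal of Mathematical Sciences}, 139.

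Bentkus, V., G\"otze, F., and van Zwet, W. R. (1997), ``An Edgeworth Expansion for Symmetric Statistics,'' \textit{Annals of Statistics}, 25.

Berkowitz, R. (2018), ``A Local Limit Theorem for Cliques in $G(n,p)$,'' arXiv preprint.

Bickel, P. J., G\"otze, F., and van Zwet, W. R. (1986), ``The Edgeworth Expansion for U-Statistics of Degree Two,'' \textit{Annals of Statistics}, 14.

Bloznelis, M., and Putter, H. (2003), ``Second-Order and Bootstrap Approximation to Student's $t$-Statistic,'' \textit{Theory of Probability and Its Applications}, 47.

Cattaneo, M. D., Crump, R. K., and Jansson, M. (2014), ``Small Bandwidth Asymptotics for Density-Weighted Average Derivatives,'' \textit{Econometric Theory}, 30.

Cattaneo, M. D., Farrell, M. H., Jansson, M., and Masini, R. P. (2023), ``Higher-Order Refinements of Small Bandwidth Asymptotics for Density-Weighted Average Derivative Estimators,'' arXiv preprint.

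de la Pe\~na, V. H., and Montgomery-Smith, S. J. (1995), ``Decoupling Inequalities for the Tail Probabilities of Multivariate U-Statistics,'' \textit{Annals of Probability}, 23.

Efron, B., and Stein, C. (1981), ``The Jackknife Estimate of Variance,'' \textit{Annals of Statistics}, 9.

Gin\'e, E., Lata{\l}a, R., and Zinn, J. (2000), ``Exponential and Moment Inequalities for U-Statistics,'' in \textit{High Dimensional Probability II}, Birkh\"auser.

Hall, P. (1987), ``Edgeworth Expansion for Student's $t$ Statistic under Minimal Moment Conditions,'' \textit{Annals of Probability}, 15.

Hall, P., and Wang, Q. (2004), ``Exact Convergence Rate and Leading Term in Central Limit Theorem for Student's $t$ Statistic,'' \textit{Annals of Probability}, 32.

Helmers, R. (1991), ``On the Edgeworth Expansion and the Bootstrap Approximation for a Studentized U-Statistic,'' \textit{Annals of Statistics}, 19.

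Jing, B.-Y., Liu, Y., Wang, S., and Zhou, W. (2026), ``Optimal Normal Approximation for Symmetric Statistics,'' arXiv:2610.02724.

Nishiyama, Y., and Robinson, P. M. (2000), ``Edgeworth Expansions for Semiparametric Averaged Derivatives,'' \textit{Econometrica}, 68.

O'Donnell, R. (2014), \textit{Analysis of Boolean Functions}, Cambridge University Press.

Petrov, V. V. (1995), \textit{Limit Theorems of Probability Theory}, Oxford University Press.

Powell, J. L., Stock, J. H., and Stoker, T. M. (1989), ``Semiparametric Estimation of Index Coefficients,'' \textit{Econometrica}, 57.

Powell, J. L., and Stoker, T. M. (1996), ``Optimal Bandwidth Choice for Density-Weighted Averages,'' \textit{Journal of Econometrics}, 75.

\endgroup

\end{document}
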